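# The Price of Feedback in Maintaining GNN Embeddings of Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings that a graph neural network (GNN) computes from a database must be kept current as the database changes. In tasks such as imputation and entity resolution, they also cause the changes, because predictions are written back. We determine the cost of this feedback. Consider fixed-depth Lipschitz GNNs with shift operator $D^{-\alpha}AD^{\alpha-1}$ on $n$ nodes. All of them obey the same size-independent stability bound. We prove that, when updates may depend on earlier outputs, the optimal amortized time for keeping every embedding within $\varepsilon$ of its true value is

$$\tilde\Theta\big(n^{\max(0,\,3/5-\alpha)}/\varepsilon\big).$$

If updates may also depend on the algorithm's internal state, the threshold $3/5$ becomes $2/3$. For the symmetric normalization of graph convolutional networks, the two costs are $n^{1/10}/\varepsilon$ and $n^{1/6}/\varepsilon$, whereas deterministic algorithms need $n^{1/2}/\varepsilon$. The lower bounds are unconditional for algorithms that use the network's update maps as black boxes. They already hold for one table with two foreign keys.

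## 1 Introduction and Motivation

A relational database can be encoded as a graph and embedded by a GNN. The paper *Stable GNN Embeddings for Relational Data*, cited below as SGE, bounds how far such embeddings move when the data is modified. Its motivation is algorithmic: embeddings that move little should be cheap to recompute. It does not study the cost of recomputation itself.

The applications named in SGE raise a particular difficulty. An imputed value is stored in the database, and two tuples judged to be duplicates are merged. Future updates then depend on past embeddings, including their approximation errors. Sampling methods lose their guarantees in this situation. Deterministic propagation keeps its guarantee, but its error at a node grows with the degree, and graphs built from databases have nodes of very large degree.

We ask whether stability is enough for efficient maintenance under feedback. The answer depends on the normalization, and the threshold lies strictly between the two standard choices, symmetric ($\alpha=1/2$) and mean ($\alpha=1$).

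Our **first contribution** is a pair of algorithms that tolerate feedback (Section 4). For symmetric normalization, they lower the update time from the $\sqrt n/\varepsilon$ of deterministic propagation to $\tilde O(n^{1/10}/\varepsilon)$. The time is $\tilde O(n^{1/6}/\varepsilon)$ if the algorithm can keep no secrets.

Our **second contribution** is a pair of matching lower bounds. In the black-box model, stable embeddings can therefore require polynomial update time solely because they influence the data. The hard instances are small in schema, and the algorithms apply to the usual database encodings (Section 5).

## 2 Related Work

**Stability of GNNs** Gama et al. (2020) bound the effect of small perturbations of the shift operator. SGE gives global and node-level bounds, and Gany et al. (2026) treat GINs and attention networks. These results concern distances between embeddings and give no update times.

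**Dynamic propagation** Residual pushing maintains linear propagation with degree-scaled error (Zhang et al., 2016; Zheng et al., 2022). The closest work, by Banihashem et al. (2026), extends this to nonlinear scalar fixed points. We use their style of degree-weighted accounting. Bahmani et al. (2010) and Jayaram et al. (2024) maintain PageRank by repairing stored random walks, without feedback. We repair stored trees in the same way. Our trees combine stale embeddings as control variates (Chen et al., 2018) with multilevel Monte Carlo for nested expectations (Giles, 2008; Syed & Wang, 2023).

**Adaptive adversaries** Hassidim et al. (2020) protect an algorithm's randomness with differential privacy. Beimel et al. (2022) bring this method to dynamic algorithms. They also prove a tight random-oracle lower bound for a purpose-built problem, averaging the contents of boxes that are expensive to open. Our lower bound builds on that idea and on interactive fingerprinting (Hardt & Ullman, 2014; Steinke & Ullman, 2015). The new step is to realize such boxes inside a stable Lipschitz network and to renew them with few updates. Bateni et al. (2023) and Bernstein et al. (2025) separate oblivious from adaptive adversaries for clustering and for graph search problems. Ajtai et al. (2022) study adversaries that see the state of a streaming algorithm.

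## 3 Graph Neural Networks

### 3.1 Preliminaries

**Graphs** Graphs are undirected, have $n$ nodes, and may have loops. Let $\mathcal N(v)$ be the neighborhood of $v$ and $d_v=\max(1,|\mathcal N(v)|)$. Fix $\alpha\in[0,1]$ and put $\beta=1-\alpha$. For $u\in\mathcal N(v)$, define

$$S_{vu}=d_v^{-\alpha}d_u^{-\beta},\qquad P_{vu}=1/d_v.$$

All other entries are zero. We write $\|\cdot\|$ for the maximum norm and $a^+=\max(a,0)$.

**Networks** Each node has a feature $\xi_v\in[-1,1]^F$. A network of depth $L$ and width $F$ computes

$$x_v^{(0)}=\xi_v,\qquad x_v^{(l)}=U_l\big(x_v^{(l-1)},(Sx^{(l-1)})_v\big).\tag{1}$$

Each $U_l:\mathbb R^{2F}\to\mathbb R^F$ is $\Lambda$-Lipschitz, with $\|U_l(0)\|\le\Lambda$. The embedding of $v$ is $x_v=x_v^{(L)}$. This covers graph convolutional networks, mean-aggregation networks, and the polynomial-filter networks of SGE over $S$.

We treat $L$ and $\Lambda$ as constants, and $C$ denotes constants depending only on them.

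### 3.2 Maintaining Embeddings

**Updates** An update inserts an edge, deletes an edge, or replaces the feature of an isolated node. An algorithm receives a graph with $m$ edges, followed by at most $T$ updates. It stores an output $\tilde x_v$ for every node. With probability at least $0.99$, we require $\|\tilde x_v-x_v\|\le\varepsilon$ for all nodes after all updates. The *update time* is the expected total time after preprocessing, divided by $T$.

**Feedback** The updates are chosen by an adversary who knows the network.

- An *oblivious* adversary fixes them in advance.
- An *output-adaptive* adversary sees all previous outputs.
- A *state-adaptive* adversary also sees all previous coin tosses, and hence the algorithm's memory.

**Computational model** Algorithms know the numerical parameters, use unit-cost real arithmetic and sampling, and access the maps $U_l$ by evaluating them. The notation $\tilde O$ hides a factor $(F\log(nT/\varepsilon))^{O(L)}$.

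## 4 The Cost of Maintaining Stable Embeddings

### 4.1 Existing Results

The best previous guarantee that tolerates feedback reads as follows in our notation.

**Theorem 1** (Banihashem et al., 2026). Fix $a\in(0,1)$, a bounded signal $s$, and a pointwise 1-Lipschitz activation $\sigma$. On graphs with a loop at every node, the solution of $z=\sigma(as+(1-a)Sz)$ can be maintained deterministically in amortized time $O(1/\varepsilon)$, with error at most $\varepsilon d_v^{1-\alpha}$ at each node $v$.

For absolute error $\varepsilon$, this gives update time $O(n^{1-\alpha}/\varepsilon)$. Their model has unbounded depth and no mixing of features, whereas (1) has fixed depth and arbitrary mixing.

The dependence on $\alpha$ does not reflect a loss of stability. The degree-weighted argument behind Theorem 1 also gives the following bound.

**Proposition 2.** For every $\alpha\in[0,1]$, the embeddings $x,x'$ before and after an update satisfy

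$$\sum_v d_v^{\alpha}\,\|x'_v-x_v\|\le C.$$

Thus one update moves at most $C/\varepsilon$ embeddings by more than $\varepsilon$. The proof is in Appendix A.1.

### 4.2 Tight Bounds under Feedback

**Theorem 3** (Main theorem). Let $\theta=3/5$ for output-adaptive adversaries and $\theta=2/3$ for state-adaptive adversaries.

1. For all $\alpha\in[0,1]$ and $\varepsilon\in(0,1]$, there is an algorithm with preprocessing time $\tilde O(n+m)$ and update time
$$\tilde O\big(n^{(\theta-\alpha)^+}/\varepsilon\big).$$

2. Fix $c\ge1$, let $n$ be large, and suppose $n^{-\alpha}\le100\varepsilon\le1$. In the state-adaptive case, suppose also $100\varepsilon\ge n^{1/3-\alpha}$. Take $L=9$ and $\Lambda=10$. For some $F=O(\log n)$ and $T=n^{O(1)}$, every algorithm with preprocessing time at most $n^c$ has update time
$$\Omega\big(n^{(\theta-\alpha)^+}/(\varepsilon\log n)\big).$$
For each fixed $\gamma>0$, constant width suffices for the bound $\Omega(n^{(\theta-\alpha)^+-\gamma}/\varepsilon)$.

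Part 1 is proved in Appendix A and part 2 in Appendix B.

**Remark 1** Informally, the exponents arise as follows. Deterministic propagation spends time $d$ whenever the neighborhood average at a node of degree $d$ drifts by its tolerance. Improving that accuracy by a factor $q$ takes a sample of size about $q^2$. During the same drift, the improved estimate changes about $q$ times. A visible sample must be replaced at every change, so the budget allows $q^3=d$. If the samples are hidden, $\sqrt q$ of them can serve all $q$ changes, so the budget allows $q^{5/2}=d$. In both cases $q=d^{1-\theta}$.

**Remark 2** In part 1, the factor $n^{(\theta-\alpha)^+}$ can be computed with any known bound on the degrees in place of $n$.

**Remark 3** Weaker normalizations, including the plain adjacency matrix, admit no sublinear update time. For $S=D^{-a}AD^{-b}$ with $a+b<1$, the operator $S^{2j}$ acts on the $k$ leaves of a star as $k^{j(1-a-b)}$ times their mean. Once $j(1-a-b)\ge1$, changing one leaf's feature by 1 moves every leaf by at least 1.

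### 4.3 Comparison with Other Models

To isolate the effect of feedback, we record the two extreme cases. They follow from intermediate steps of the same proofs.

**Proposition 4.** Theorem 3 also holds with $\theta=1/2$ for oblivious adversaries, and with $\theta=1$ for deterministic algorithms.

**Corollary 4.1.** For symmetric normalization and $n^{-1/6}\le100\varepsilon\le1$, the four models have the following optimal update times, up to polylogarithmic factors.

| Model | Threshold $\theta$ | Update time at $\alpha=1/2$ |
|---|---|---|
| Oblivious | $1/2$ | $1/\varepsilon$ |
| **Output-adaptive** | $3/5$ | $n^{1/10}/\varepsilon$ |
| **State-adaptive** | $2/3$ | $n^{1/6}/\varepsilon$ |
| Deterministic | $1$ | $n^{1/2}/\varepsilon$ |

## 5 Application: Relational Databases with Write-Back

**Upper bounds** Fix a schema and, following SGE, represent absent tuples and values by isolated nodes. Consider the EmBDi, FoRWaRD and 5-DB encodings discussed there, or the primary–foreign key graph of Fey et al. (2023). Inserting or deleting an unreferenced tuple changes a bounded number of edges. So does modifying such a tuple: detach its node, replace the feature, and reattach it. Part 1 of Theorem 3 therefore holds per database operation, including operations chosen from the embeddings.

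**Lower bounds** The graph in Appendix B is the primary–foreign key graph of a fact table with two foreign keys. Numerical attributes serve as features, and the adversary only modifies these attributes. The hardness thus needs neither a complicated schema nor a dense graph.

**Choice of normalization** Suppose predictions are written back and the algorithm's memory is private. At constant accuracy, $D^{-3/5}AD^{-2/5}$ is the member of this family closest to symmetric normalization that permits polylogarithmic black-box maintenance.

## 6 Conclusion

Equally stable GNNs can have polynomially different maintenance costs. Under feedback, the dividing normalization is $3/5$ when only outputs are visible and $2/3$ when the state is visible too. Our logarithmic factors grow with depth, and our lower bounds count evaluations of specially constructed update maps. Whether an algorithm can do better by inspecting the weights of a small network remains open.

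## A Upper Bounds

Write $\Delta$ for the change caused by an update. Degrees and $P$ refer to the graph after the update, unless marked "old". Set $\chi_v=1/d_v$ if the update touches $v$, and $\chi_v=0$ otherwise. The identity $d_vP_{vu}=d_uP_{uv}$ gives

$$\sum_v d_v(Pf)_v\le\sum_u d_uf_u\qquad(f\ge0).\tag{2}$$

### A.1 Rescaling and Proof of Proposition 2

Define

$$y_v^l=d_v^{-\beta}(x_v^{(0)},\dots,x_v^{(l)}),\qquad z_v^l=\big(\ln d_v,(Py^{l-1})_v\big),\qquad b_v=(Py^{L-1})_v,$$

where $y^{-1}$ is empty.

**Lemma 5.** We have $y_v^l=g_l(\xi_v,z_v^l)$, where $g_l$ is bounded by $C$ and is $C$-Lipschitz in its second argument. Also $x_v=G(\xi_v,d_v^\beta b_v)$ for a $C$-Lipschitz map $G$. Each of these maps takes at most $L$ calls to evaluate.

*Proof.* Since $(Sx)_v=d_v^\beta(PD^{-\beta}x)_v$, unrolling (1) gives

$$(x_v^{(0)},\dots,x_v^{(l)})=G_l\big(\xi_v,d_v^\beta(Py^{l-1})_v\big),$$

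where $G_l$ is $C$-Lipschitz and $\|G_l(\xi,0)\|\le C$. This gives $G$. By induction, all $\|y_v^l\|$ are at most a constant $B$.

Put $g_l(\xi,(s,w))=e^{-\beta s}G_l(\xi,e^{\beta s}w)$ for $s\ge0$ and $\|w\|\le B$. It is bounded and $C$-Lipschitz in $w$. Increasing $s$ to $s'$ changes it by at most

$$C(e^{-\beta s}-e^{-\beta s'})e^{\beta s}+Ce^{-\beta s'}(e^{\beta s'}-e^{\beta s})\le2C(s'-s).$$

Extend $g_l$ to all arguments by clamping each coordinate to this domain. ∎

Adding or removing one neighbor changes an average of bounded vectors by $O(1/d_v)$. Hence, for any family $f$ bounded by $C$,

$$\|\Delta(Pf)_v\|\le(P\|\Delta f\|)_v+C\chi_v,\qquad|\Delta\ln d_v|\le C\chi_v.\tag{3}$$

Features change only where $\chi_v=1$, so $\|\Delta y_v^l\|\le C\|\Delta z_v^l\|+C\chi_v$. Induction on $l$, followed by (2), gives

$$\|\Delta b_v\|\le C\sum_{i=0}^L(P^i\chi)_v,\qquad\sum_v d_v\|\Delta b_v\|\le C.\tag{4}$$

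Finally, $\|\Delta x_v\|\le Cd_v^\beta(\|\Delta b_v\|+\chi_v)$. Multiplying by $d_v^\alpha$ and summing proves Proposition 2. ∎

For each model and each $\tau\in(0,1]$, we will maintain estimates satisfying

$$\|\tilde b_v-b_v\|\le C\tau d_v^{\theta-1}\quad\text{in update time }\tilde O(1/\tau).\tag{5}$$

The output $G(\xi_v,d_v^\beta\tilde b_v)$ is recomputed whenever an argument changes, and has error at most $C\tau d_v^{\theta-\alpha}$. Taking $\tau=\varepsilon/(Cn^{(\theta-\alpha)^+})$ then proves all the upper bounds. Below, $\delta$ is a sufficiently small inverse polynomial in $nFT/\tau$.

### A.2 Deterministic Propagation

For $l<L$, each node stores a *published* vector $\hat y_v^l$, initially exact. It also stores the sum of its neighbors' published vectors. It therefore knows

$$\hat z_v^l=(\ln d_v,(P\hat y^{l-1})_v),\qquad\hat b_v=(P\hat y^{L-1})_v.$$

After an update, process the layers in increasing order, inspecting only nodes whose inputs changed. If $g_l(\xi_v,\hat z_v^l)$ differs from $\hat y_v^l$ by more than $\tau$, publish it and correct the neighbors' sums.

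Let $V(f)=\sum_t\sum_v d_v\|\Delta f_v\|$, where $t$ ranges over the updates.

**Lemma 6.** On every update sequence, $\|y_v^l-\hat y_v^l\|\le C\tau$, and $V(\hat y^l)$, $V(\hat z^l)$ and $V(\hat b)$ are at most $CT$. The total time is $\tilde O(T/\tau)$.

*Proof.* The error bound follows from Lemma 5 by induction. By (2) and (3), $V(\hat z^l)\le V(\hat y^{l-1})+CT$. For $w_v=g_l(\xi_v,\hat z_v^l)$, we have $V(w)\le CV(\hat z^l)+CT$.

Consider a publication at $v$. Suppose $k$ updates have touched $v$ since its previous publication in this layer, or since initialization. Its current degree exceeds its least degree in that interval by at most $k$. The published jump is at most $C$, and also at most the sum of $\|\Delta w_v\|$ over the interval. The jump times the current degree is therefore at most $\sum d_v\|\Delta w_v\|+Ck$.

Summing gives $V(\hat y^l)\le V(w)+CT$, and induction proves the variation bounds. Each publication costs $\tilde O(d_v)$ and contributes more than $\tau d_v$ to $V(\hat y^l)$. ∎

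Taking $\tilde b=\hat b$ proves (5) for $\theta=1$. The randomized algorithms run this procedure and estimate its remaining error. Write

$$e^l=y^l-\hat y^l,\qquad r_v=b_v-\hat b_v=(Pe^{L-1})_v.$$

For each update, define

$$\rho_u=\chi_u+\frac1\tau\sum_{l<L}\big(\|\Delta\hat z_u^l\|+\|\Delta\hat y_u^l\|\big),\qquad\mathcal L_v=\sum_{i=0}^L(P_{\rm old}^i\rho)_v.$$

Since $d_u^{\rm old}\le2d_u$, Lemma 6, (2) and (4) give, on every update sequence,

$$\sum_t\sum_v d_v^{\rm old}\mathcal L_v\le CT/\tau,\qquad V(r)\le CT.\tag{6}$$

### A.3 Sketches

**Lemma 7.** Given a node $v$ and $1\le q\le n$, one can build a randomized *sketch* in time $\tilde O(q^2)$ with the following properties on any fixed update sequence.

1. At each time, its value is within $\tau/q$ of $r_v$ with probability at least $1-\delta$.
2. An update costs $\tilde O(q^2)\mathcal L_v$ in expectation and $\tilde O(q^2)$ in the worst case.

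Polynomially many sketches can be maintained together with shared overhead $\tilde O(T/\tau)$.

*Proof.* **Construction.** For a uniform *offset* $\vartheta\in[0,1)$, put $Q_\vartheta(z)=\tau\lfloor z/\tau+\vartheta\rfloor$ coordinatewise. This rounding is unbiased and has error at most $\tau$. Define estimators $Y$ of $e_u^l$ and $Z$ of $(Pe^l)_u$ by $Y(u,l,-1)=0$ and

$$Y(u,l,k)=g_l\Big(\xi_u,\;2^{-k}\sum_{i=1}^{2^k}Q_{\vartheta_i}(\hat z_u^l)+\big(0,Z(u,l-1,k)\big)\Big)-\hat y_u^l,$$

$$Z(u,l,k)=\sum_{j=0}^k2^{j-k}\sum_{i=1}^{2^{k-j}}\big(Y(u_{ji},l,j)-Y(u_{ji},l,j-1)\big).$$

The $Z$ term in $Y$ is absent for $l=0$. Each *draw* $u_{ji}$ is a uniform neighbor of $u$. Draws at an isolated node are void and contribute zero. All offsets, draws and recursive calls use independent randomness.

**Accuracy.** Use the Euclidean norm, and suppose $Y(\cdot,l,k)$ has mean squared error at most $a_l\tau^22^{-k}$ for $-1\le k\le k_*$. The expectations in $Z(u,l,k)$ telescope, so its squared bias is at most $a_l\tau^22^{-k}$. Its variance is at most

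$$\sum_{j=0}^k2^{j-k}\cdot6a_l\tau^22^{-j}=6(k+1)a_l\tau^22^{-k}.$$

Since $z_u^l=\hat z_u^l+(0,(Pe^{l-1})_u)$, Lemmas 5 and 6 let us take $a_0=CF^2$ and $a_{l+1}=CF(F+(k_*+1)a_l)$.

Choose the least $k_*$ with $2^{k_*}\ge28(k_*+1)a_{L-1}q^2$. Then $2^{k_*}=\tilde O(q^2)$, and $Z(v,L-1,k_*)$ is within $\tau/q$ of $r_v$ with probability at least $3/4$. The sketch is the coordinatewise median of $O(\log(1/\delta))$ independent copies. Each layer multiplies the ratio of tree size to $2^k$ by $O(k_*+1)$, so the total size is $\tilde O(q^2)$.

**Repair.** Store the recursion trees with all intermediate values. Call their offsets, draws and $Y$-calls *slots*. The *location* of a slot is the node $u$ of the call it belongs to.

After an update, first reevaluate the roundings that changed and the $Y$-calls whose $\xi_u$ or $\hat y_u^l$ changed. Then treat each endpoint $u$ of the updated edge as follows.

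- For an insertion, redirect each draw located at $u$ to the new neighbor, independently with probability $1/d_u$.
- For a deletion, resample each draw located at $u$ that returned the lost neighbor.

Regenerate everything below a changed draw, processing topmost draws first. Each draw is again uniform, and independent of the others given its location. By induction from the root, the repaired tree has the law of a fresh tree. This proves property 1.

**Cost.** A slot's location has law $P_{\rm old}^i(v,\cdot)$ for some $i\le L$. Given location $u$, it needs attention with probability at most $CF\rho_u$, for the following reasons. A rounded coordinate changes with probability at most $\|\Delta\hat z_u^l\|/\tau$. A change of $\xi_u$ or $\hat y_u^l$ implies $\rho_u\ge1$. A draw changes with probability at most $\chi_u$.

A changed value reaches the root in time $\tilde O(1)$, because sums are corrected by differences. A changed draw also costs the size of its subtree. These subtree sizes sum to $\tilde O(q^2)$, since the depth is $O(L)$. This proves property 2.

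To find the affected slots, keep shared search trees at each location, with draws indexed by value and offsets sorted within each layer. The offsets affected in one coordinate form an arc of $[0,1)$. Draws to redirect are found by geometric skips. The overhead is $\tilde O(1)$ per node with $\rho_u>0$, and deterministic propagation already visits these nodes. ∎

Against an oblivious adversary, keep one sketch per node with $q=\lceil\sqrt D\rceil$, where $D$ now denotes the node's degree at construction. Add its value to $\hat b_v$. Rebuild when $d_v$ leaves $[D/2,2D]$, charging the cost $\tilde O(D)$ to the $\Omega(D)$ intervening updates at $v$. Lemma 7 and (6) prove (5) for $\theta=1/2$.

### A.4 Output-Adaptive Adversaries

We use two results from Dwork & Roth (2014, Theorems 3.23 and 3.20).

- *AboveThreshold* adds $\mathrm{Lap}(2/\mu)$ noise to a threshold once. It receives adaptively chosen queries of sensitivity 1 and adds fresh $\mathrm{Lap}(4/\mu)$ noise to each. It *fires* and stops at the first query that reaches the noisy threshold. It is $\mu$-differentially private.
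- An adaptive composition of $q$ such mechanisms is $\big(\mu\sqrt{2q\ln(1/\delta)}+q\mu(e^\mu-1),\delta\big)$-differentially private.

**Algorithm.** Node $v$ holds a correction $o_v$, initially zero, and uses $\tilde b_v=\hat b_v+o_v$. It works in phases. A phase that starts at degree $D$ has parameters

$$q=\lceil D^{2/5}\rceil,\quad\eta=\tau/q,\quad\mu=(8q\ln(1/\delta))^{-1/2},\quad R=\lceil16\ln(1/\delta)/\mu\rceil.$$

It builds $R$ fresh sketches with parameter $q$, whose values we denote $w_1,\dots,w_R$. Their total size is $\tilde O(q^{5/2})=\tilde O(D)$.

After every update, the node makes a pass through the coordinates $j$ and signs $s=\pm1$. It submits each count

$$\#\{i:\ s(w_{i,j}-o_{v,j})\ge2\eta\}$$

to AboveThreshold with threshold $R/2$. When a test fires, the node adds $s\eta$ to $o_{v,j}$, starts a new AboveThreshold, and restarts the pass. It stops after a full pass without a firing.

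A new phase starts immediately after the $q$-th firing, or when $d_v$ leaves $[D/2,2D]$. The correction is retained.

Idle nodes need not be visited. While a node's counts and noisy threshold are unchanged, its tests fire independently with known probabilities. We sample its next firing time using geometric variables, keep that time in a priority queue, and resample when these data change. This simulates the tests exactly, at cost $\tilde O(1)$ per change.

The algorithm aborts if the total number of firings exceeds the bound $\tilde O(T/\tau)$ derived below. Hence there are always only polynomially many phases and tests.

**Removing the dependence on feedback.** Give each sketch a seed containing all coins it would use on any update sequence. Fix a phase, and fix all randomness except its seeds $\omega_1,\dots,\omega_R$ and its Laplace noise. Let $\Pi$ record the updates and test results during the phase.

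These seeds influence the adversary and the other nodes only through the test results. Each count has sensitivity 1 in the seeds, so $\Pi$ is $(1,\delta)$-differentially private. For any $\varphi$ with values in $[0,1]$ and an independent seed $\omega'$, it follows that

$$\mathbb E\,\varphi(\Pi,\omega_i)\le3\,\mathbb E\,\varphi(\Pi,\omega')+\delta.\tag{7}$$

Indeed, let $\Pi'$ be the transcript with $\omega_i$ replaced by $\omega'$. Privacy bounds the left side by $3\,\mathbb E\,\varphi(\Pi',\omega_i)+\delta$, and $(\Pi',\omega_i)$ has the law of $(\Pi,\omega')$.

Lemma 7 applies on the right side of (7), where the seed is independent of the updates.

**Correctness.** Let $\varphi$ indicate that the sketch is ever more than $\eta$ from $r_v$ during the phase. By (7) and a union bound, the following hold with probability $1-\delta\cdot\mathrm{poly}(nFT/\tau)$: all sketches are always accurate, and every Laplace variable has magnitude below $R/4$ for its phase.

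On this event, a test that does not fire has count below $R$. A full pass without a firing therefore implies $\|o_v-r_v\|\le3\eta$. This is the accuracy required in (5) for $\theta=3/5$.

**Firings and rebuilding.** On the same event, a test that fires has positive count. Then $s(r_{v,j}-o_{v,j})\ge\eta$, so the firing lowers

$$\Psi=\sum_v d_v\|o_v-r_v\|_1$$

by $d_v\eta\ge D\tau/(2q)$. Initially $\Psi=0$. An update raises it by at most $LF(\sum_v d_v\|\Delta r_v\|+6\tau)$. By (6), the sum of $D/q$ over all firings is $\tilde O(T/\tau)$. Since $q\le D$, this also bounds the number of firings, and the algorithm does not abort.

Charge $\tilde O(D/q)$ to each firing. This pays for recomputing the counts, and $q$ such charges pay for the next phase. Phases ended by a degree change are paid for by the updates at $v$. The failure event contributes negligibly to the expected time.

**Repairs.** Apply (7) with $\varphi$ equal to the sketch's repair work during the phase, divided by its polynomial worst-case bound. Up to a negligible term, the expected repair work of all $R$ sketches is at most

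$$\tilde O(Rq^2)\;\mathbb E\sum_{t\text{ in the phase}}\mathcal L_v.$$

Throughout the phase, $Rq^2=\tilde O(d_v^{\rm old})$. Summing over phases and nodes and applying (6) gives $\tilde O(T/\tau)$. This proves (5) for $\theta=3/5$. ∎

### A.5 State-Adaptive Adversaries

Here each sketch is used once. To *refresh* a node of current degree $D$, build a sketch with $q=\lceil D^{1/3}\rceil$ and set $\tilde b_v$ to $\hat b_v$ plus its value. This costs $\tilde O(D^{2/3})$. The coins are tossed after the update is chosen, so the error is at most $\tau D^{-1/3}$ with probability at least $1-\delta$. The estimate then stays fixed until the next refresh.

Counters determine when to refresh. Let $\ell=\lceil\ln(1/\delta)\rceil$ and $W=\lceil\ell/\tau\rceil$. After each update, start $W$ fresh $P$-walks of each length $0,\dots,L$ from each touched node. Increment a counter at the end of each walk, discarding walks that must step from an isolated node. Refresh $v$ and reset its counter when the counter reaches $\ell D^{2/3}$, or when $d_v$ leaves $[D/2,2D]$.

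Refreshes are paid for by counter increments or by updates at $v$. The total time is thus $\tilde O(T/\tau)$.

By reversibility and (4), the conditional mean of the increment at $v$ is

$$Wd_v\sum_{i=0}^L(P^i\chi)_v\ge Wd_v\|\Delta b_v\|/C.$$

Let $X$ be the counter and $\bar X$ the sum of these means since the last refresh. Given the past and the update, each increment is a sum of independent Bernoulli variables. Hence $\exp(\bar X/2-X)$ is a supermartingale. By the maximal inequality, $\bar X\le2X+2\ell$ until the next refresh, with probability at least $1-\delta$.

As long as no refresh occurs, we then have $\bar X\le4\ell D^{2/3}$, so $b_v$ has moved by at most $C\tau D^{-1/3}$. A union bound over the polynomially many refreshes proves (5) for $\theta=2/3$. ∎

## B Lower Bounds

The auxiliary notation of Appendix A is not used here.

First consider a star with $k=\min(n-1,\lfloor1/(3\varepsilon)\rfloor)$ leaves. On the leaves, $S^2$ computes the mean. Toggling one leaf's feature between 0 and 1 takes three updates and forces all $k$ leaf outputs to change. This gives $\Omega(1/\varepsilon)$ in every model.

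Let $h=2$ for logarithmic width. For constant width, let $h=\lceil n^{\gamma/2}\rceil$, assuming $\gamma\le1/3$ without loss of generality. Let $f$ be the least integer with $h^f\ge n^{c+2}$. It remains to prove, at width $O(f)$, the bound

$$\Omega\big(n^{\theta-\alpha}/(\varepsilon fh^2)\big).\tag{8}$$

We use a random network. Averaging then yields a fixed hard network.

### B.1 The Instance

**Graph.** There are $N=KM$ tuples, divided into $K$ groups of size $M$. Each tuple is adjacent to its group's hub and to one global hub. Time is divided into $I=\lceil n^c\rceil$ *epochs*. Each epoch has $J$ *rounds*, grouped into *batches* of $H$ rounds.

| Adversary | $M$ | $J$ | $H$ |
|---|---|---|---|
| Output-adaptive | $K^4$ | $10^6K^2$ | $K$ |
| State-adaptive | $K^2$ | $K$ | $1$ |

Choose the largest $K$ with $N+K+1\le n$, and pad with isolated nodes. Then $N=\Theta(n)$ and $\sqrt M=N^{1-\theta}$. Put

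$$\eta=100\varepsilon(N/2)^{-\beta},\qquad\lambda=2h\eta\sqrt M.$$

If $\lambda h>1$, then (8) is $O(1)$ and there is nothing to prove. Assume $\lambda h\le1$. The hypotheses on $\varepsilon$ give $\eta N=\Omega(1)$, and $\eta N=\Omega(K)$ in the state-adaptive case.

Let $\mathsf A$ average a signal over all tuples, and let $\mathsf B$ average it within each group. On tuples, $S^2=(\mathsf A+\mathsf B)/2$ and $S^4=(3\mathsf A+\mathsf B)/4$. Hence

$$\mathsf A=2S^4-S^2,\qquad\mathsf B=3S^2-2S^4.$$

Four linear layers therefore give every tuple both averages, while retaining its other coordinates.

**Registers.** Let $\Gamma=\{0,\dots,h-1\}^f$, and let $w_1,w_2,\dots$ be a Hamiltonian path in this grid. Each tuple's feature contains a tuple identifier and a group identifier from $\Gamma/h$, and three further blocks in $[0,1]^f$. The global means of the first two blocks are the *epoch clock* and the *round clock*. The group mean of the third is the group's *token register*.

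Store each register coordinate across its tuples as a sequence of ones, one fractional entry, and zeros. Moving a mean over $k$ tuples by $s$ then modifies at most $sk+2$ tuples. Each modification takes five updates.

**Tables.** Given points $p$ at mutual distance at least $s$, with assigned values of norm at most $s$, the map

$$x\longmapsto\sum_p\mathrm{value}(p)\,(1-2\|x-p\|/s)^+$$

is 2-Lipschitz and takes the assigned values. We call the open ball of radius $s/2$ around $p$ a *cell*. Cells are disjoint, so one evaluation reads at most one of them.

The first table has $s=\lambda$. For each epoch $e$ and tuple $i$, it maps

$$(\mathrm{id}_i,\lambda w_e)\longmapsto\lambda\zeta_{e,i},$$

where the $\zeta_{e,i}\in\{\pm1\}^f$ are independent and uniform. The *key* of group $u$ is the group mean

$$\kappa_{e,u}=\frac\lambda M\sum_{i\in u}\zeta_{e,i}.$$

Number rounds and batches consecutively across epochs. For each batch $k$ and group $u$, choose an independent uniform *token* $\pi_{k,u}\in\Gamma\setminus\{0\}$. The second table has $s=\eta$. For round $j$, in batch $k$ and epoch $e$, it maps

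$$(\mathrm{id}_u,\eta w_j,\eta\pi_{k,u},\kappa_{e,u})\longmapsto\eta c_{j,u}.$$

The signs $c_{j,u}$ are specified below, and are independent of the keys and tokens.

**Network.** Layers 1–4 read the registers and apply the first table. Layers 5–8 compute the keys and apply the second table. Layer 9 applies $S$ to the result. The width is $O(f)$, and all update maps are 10-Lipschitz.

**Updates.** At the start of epoch $e$, the adversary sets the epoch clock to $\lambda w_e$ and declares all groups *active*. Before any batch, it may *retire* groups for the rest of the epoch.

At the start of batch $k$, it *releases* the tokens of the active groups. It sets their registers to $\eta\pi_{k,u}$ and those of retired groups to zero. In round $j$, it sets the round clock to $\eta w_j$.

The global hub's embedding is then $(N/2)^\beta\eta=100\varepsilon$ times

$$\frac1K\sum_{u\text{ active}}c_{j,u}.\tag{9}$$

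Let $a_j$ be the algorithm's output there, divided by $100\varepsilon$ and clipped to $[-1,1]$. If the output is accurate, $a_j$ is within $0.01$ of (9).

The number of updates in an epoch is

$$O\big(\lambda N+J(\eta N+1)+(J/H)f(h\eta N+K)\big)=O(fh\eta N\sqrt M).\tag{10}$$

We will show that the algorithm makes $\Omega(IN)$ calls in expectation. Preprocessing accounts for only $o(IN)$ of them. Dividing by $I$ times (10) gives $\Omega(1/(fh\eta\sqrt M))$, which implies (8).

### B.2 Keys Are Expensive

We may assume that the expected number of calls is at most $IN$. Stop the algorithm after $1000IN$ calls, and set all later answers to zero. This affects the run with probability at most $0.001$.

A group is *cracked* for an epoch once more than $M/2$ of its first-table cells for that epoch have been read. The second-table cell $(j,u)$ is *locked* until $u$ is cracked for the epoch of $j$ and the corresponding token has been released. In the *ideal game*, locked cells return zero.

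**Lemma 8.** The real and ideal games coincide with probability at least $0.999$.

*Proof.* They coincide until a call lands in a locked cell. We bound the probability of such a call in the ideal game. The first two blocks of a call identify at most one pair $(j,u)$.

If the token is unreleased, it is uniform given the algorithm's view. The call then lands in the cell with probability at most $1/(h^f-1)$.

If the group is uncracked, at least $M/2$ of its sign vectors remain independent and uniform given the view. Each key coordinate must fall in a specified interval of length $\eta$. This permits at most $\sqrt M/(4h)+1$ values of the corresponding sum of unread signs. Each value has probability at most $\sqrt{2/M}$. As $h=o(\sqrt M)$, the total is at most $1/h$ per coordinate, and at most $h^{-f}$ for the whole key.

A union bound over $1000IN$ calls finishes the proof. ∎

In the ideal game, all answers are therefore within $0.01$ of (9) with probability at least $0.988$. Fix an epoch, and let $X$ be the number of groups cracked for it by its end. We prove below that

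$$\mathbb E X\ge0.16K\quad\text{in the ideal game.}\tag{11}$$

Lemma 8 then gives $\mathbb EX\ge0.15K$ in the real game. Each cracked group accounts for more than $M/2$ calls, and different groups and epochs use different cells. This yields the required $\Omega(IN)$ calls.

### B.3 Proof of (11) for Output-Adaptive Adversaries

Choose independent uniform $p_j\in[-1,1]$. Given these, the signs $c_{j,u}$ are independent with mean $p_j$. For a batch $k$ of the epoch, set

$$Z_{k,u}=\sum_{j\in k}a_j(c_{j,u}-p_j),\qquad|Z_{k,u}|\le2K.$$

The *score* of $u$ is the running sum of these terms within the epoch, including those after retirement. At the end of each batch, the adversary retires every group whose absolute score exceeds $B=10\sqrt J=10^4K$. This strategy observes only outputs.

**Scores of uncracked groups.** Call $(k,u)$ *open* if $u$ is active in batch $k$ and is cracked by the end of it. Put $Z^\circ_{k,u}=Z_{k,u}\mathbf 1[(k,u)\text{ is not open}]$.

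Condition on all randomness except $(c_{j,u})_{j\in k}$. Within the batch, the run does not depend on these signs until their cells are unlocked. The conditioning thus determines whether $(k,u)$ is open, the answers in the batch if it is not open, and all earlier $Z^\circ_{k',u}$.

It follows that the $Z^\circ_{k,u}$ are martingale differences in $k$, each with second moment at most $H$. By Doob's inequality, their partial sums ever exceed $B$ in absolute value with probability at most $J/B^2=0.01$. An uncracked group has no open batch. Hence the final fraction $\varrho$ of retired groups satisfies

$$\mathbb E\varrho\le\mathbb EX/K+0.01.\tag{12}$$

**Upper bound on the total score.** The open batches of a group are consecutive, and its absolute score is at most $B$ before each of them. Together they contribute at most $2B+2K$. The other batches contribute zero in expectation. Therefore

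$$\mathbb E\sum_{k,u}Z_{k,u}\le K(2B+2K)\le0.03J.\tag{13}$$

**Lower bound on the total score.** This is the standard fingerprinting computation (cf. Bun et al., 2017). Fix all randomness except $p_j$ and $(c_{j,u})_u$. The adversary first uses $p_j$ after $a_j$ has been produced, so $a_j$ is a function of the signs alone. Let $\phi(p)=\mathbb E[a_j\mid p_j=p]$. Differentiating the product measure gives

$$\mathbb E\Big[a_j\sum_u(c_{j,u}-p)\;\Big|\;p_j=p\Big]=(1-p^2)\phi'(p).$$

Integrating by parts and removing the conditioning,

$$\mathbb E\,a_j\sum_u(c_{j,u}-p_j)=2\,\mathbb E[p_ja_j]\ge\tfrac23-2\,\mathbb E|a_j-p_j|.\tag{14}$$

The value (9) differs from the mean of all $K$ signs by at most $\varrho$. That mean differs from $p_j$ by at most $K^{-1/2}$ in expectation. By (12), for large $K$,

$$\mathbb E|a_j-p_j|\le0.01+2(0.012)+K^{-1/2}+\mathbb E\varrho\le0.05+\mathbb EX/K.$$

Sum (14) over the $J$ rounds and compare with (13). We obtain $0.03\ge2/3-0.1-2\,\mathbb EX/K$, so $\mathbb EX\ge K/4$. ∎

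### B.4 Proof of (11) for State-Adaptive Adversaries

Let $c_{j,u}=c_j$ for all $u$, with independent uniform signs $c_j$. Before each round, the adversary retires all cracked groups. It can identify them because it knows the algorithm's past calls.

Let $E_j$ be the event that an active group becomes cracked during round $j$. Until that happens, the run through round $j$ does not depend on $c_j$. The probability that $E_j$ fails and $a_j$ has the sign of $c_j$ is thus at most $1/2$.

If $X\le K/2$, at least half the groups are active, so an accurate answer has the sign of $c_j$. Consequently,

$$0.988\le\tfrac12+\Pr[E_j]+\Pr[X>K/2].$$

Sum over the $K$ rounds. Since $\sum_j\mathbf 1[E_j]\le X$ and $\Pr[X>K/2]\le2\,\mathbb EX/K$, we get $0.488K\le3\,\mathbb EX$. This proves (11) and completes the proof of Theorem 3. ∎

### B.5 The Lower Bounds of Proposition 4

Take $K=1$ and $M=N$, omit the rounds and the second table, and let the network output $S$ applied to the first table. An accurate output at the global hub determines the epoch's key within $\eta/100$. Each epoch takes $O(\lambda N)$ updates. As before, (8) is trivial unless $\lambda h\le1$.

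For the oblivious bound, take $\lambda=2h\eta\sqrt N$. By the estimate in Lemma 8, the probability of locating the key after reading at most $N/2$ of its cells is at most $h^{-f}$. Each epoch therefore needs $\Omega(N)$ calls in expectation. The update time is $\Omega(1/\lambda)$, which gives (8) with $\theta=1/2$.

For the deterministic bound, take $\lambda=\eta$ and set all table values to zero. Suppose the entire run reads at most $N/2$ cells of some epoch. Giving that epoch's unread cells the value $\eta$ in every coordinate leaves the run unchanged and moves the key by at least $\eta/2$. The output cannot be accurate for both networks. The update time is therefore $\Omega(1/\eta)$, which gives (8) with $\theta=1$. ∎
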